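# Proper Domain Adaptation–What Remains to Be Paid When Quantity Is Free?

Claude

*Autonomous unpublished manuscript*

## Abstract

A Domain Adaptation learner that must output a member of a given class cannot in general work from source data alone, even under covariate shift with weight ratio $C>0$. We ask how many unlabeled target examples it needs once source data are unlimited, and how that number depends on $C$, the quality of the source. The answer is governed not by the VC-dimension but by the *optimism* of the class, the amount by which the minimum training error understates the best true error. Polynomially many target examples suffice if and only if the optimism decays polynomially, and their number is then at most logarithmic in $1/C$. For classes with polynomially many Pareto-optimal error patterns, the dependence drops to $\log\log(1/C)$, up to a lower-order factor. It cannot be removed: one such class needs $\Omega(\log\log\log(1/C))$ target examples. That class is learnable with the help of any source of positive weight ratio, but not from knowledge of the labeling function alone.

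## Introduction

In Domain Adaptation (DA), a learner is trained on labeled examples from a source distribution and tested on a target distribution. Ben-David, Shalev-Shwartz, and Urner (2012) asked when many source examples can stand in for target examples. They assumed covariate shift, and that the source gives each region at least $C$ times its target weight. For Nearest Neighbor the substitution works. For *proper* learning, where the output must lie in a prescribed class $H$, it can fail: their Theorem 9 shows that at least one target example may be needed. Their Theorem 11 gives a proper learner that uses as many unlabeled target examples as it takes to learn $H$ agnostically from scratch.

These two theorems leave a natural quantity undetermined. Suppose that source data cost nothing. How many target examples remain necessary? And once the quantity of source data is unlimited, does their quality still matter?

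It is tempting to answer the second question with no. An unlimited source sample reveals the label of every target point, whatever $C$ is, and labels are all that the learner just mentioned takes from the source. We show that the source marginal is a second resource, which can make an impossible task possible.

Our first result concerns arbitrary classes. Suppose that, on samples of size $k$, the expected minimum training error is always within $\epsilon/2$ of the best true error. This concerns only the *value* of the minimum, and the minimizers may overfit badly. We show that $O(k\log(e/C)/\epsilon^2)$ target examples then suffice for excess error $\epsilon$. A converse turns this into a characterization of the classes that need polynomially many target examples (Theorems 5 and 7).

We then study the dependence on $C$. If $H$ has at most $N^d$ Pareto-optimal error patterns on $N$ points, then $\tilde O(d\log\log(1/C)/\epsilon^2)$ target examples suffice (Theorem 10). Some such classes need $\Omega(d\log\log\log(1/C))$ (Theorem 13). So quality does matter, though very little. We do not close the gap of one logarithm between these two bounds.

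**Related work** The closest model is proper learning with a known labeling function and no source distribution, introduced by Ben-David and Ben-David (2011). It reappears as the EMX problem (Ben-David et al. 2017) and as agnostic distillation (Boix-Adserà 2024). The last paper bounds the sample complexity by the VC-dimension of the Pareto frontier of the class. Bounds in that model apply to ours, and they are the best previous upper bounds that we know of. They are independent of $C$, so all of them are infinite for the class of Theorem 13, for which our bounds are finite. The lower bounds of Ben-David and Urner (2012) count source and target examples together, and do not apply when the former are unlimited.

Several of our tools have precedents. The optimism is known in stochastic programming as the bias of the empirical optimal value (Mak, Morton, and Wood 1999). Vadhan (2017) and Kothari and Livni (2018) use hybrid arguments to turn refutation algorithms into improper learners. We obtain a proper learner by combining a hybrid argument with the reweighting of a reference measure, as in the dense model theorem (Reingold et al. 2008) and in (Hardt and Rothblum 2010). Theorem 10 ends with a sample compression argument (Littlestone and Warmuth 1986), of the monotone kind studied in (Ben-David et al. 2017).

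Our lower bound uses high-dimensional complexes without induced four-cycles. Such complexes were constructed by Januszkiewicz and Świątkowski (2003) and brought into learning theory, for multiclass problems, by Brukhim et al. (2022). Since their size determines our $C$, we include a direct construction with a size bound.

**Notation and basic definitions** Fix a domain $\mathcal X$, a nonempty class $H\subseteq\{0,1\}^{\mathcal X}$, and a labeling function $l:\mathcal X\to\{0,1\}$ shared by source and target. We do not assume $l\in H$. Each hypothesis $h$ is identified with its *agreement set* $\{x:h(x)=l(x)\}$, and $\mathcal F$ denotes the family of these sets. The *trace* of $F$ on $Y$ is $F\cap Y$.

All distributions on $\mathcal X$ are finitely supported. None of our target sample bounds depends on the size of the support. We write $q(f)$ for the mean of a function $f$ under $q$, and
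$$g(q)=\max_{F\in\mathcal F}q(F)$$
for the best accuracy in $H$. The excess error of $F$ is $g(q)-q(F)$. For $C\in(0,1)$, a source marginal $p$ and a target marginal $q$ have *weight ratio at least $C$* if $q\le p/C$ pointwise.

**Definition 1** (Target sample complexity). Let
$$r(n,C)=\sup_p\ \inf_A\ \sup_{q\le p/C}\ \mathbb E_{S\sim q^n}\big[g(q)-q(A(S))\big],$$
where $A$ ranges over randomized maps from $\mathcal X^n$ to $\mathcal F$. For $\epsilon\in(0,1)$, let $n_H(\epsilon,C)$ be the least $n$ with $r(n,C)\le\epsilon$.

The learner thus knows the labeled source distribution. Only traces on the support of $p$ matter, so the infimum is attained. High-probability guarantees follow by repeating the learner and validating on further target points, whose labels are known.

Lower bounds on $n_H$ hold for every source sample size. Upper bounds transfer to finite source samples as follows.

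**Observation 2.** *If $p$ is supported on $N$ points, then $m$ labeled source examples and $n=n_H(\epsilon,C/3)$ unlabeled target examples suffice for expected excess error $\epsilon+3(n+2)N/(Cm)$.*

*Proof.* Run the optimal learner for the empirical source marginal $\hat p$. Let $B=\{x:\hat p(x)<p(x)/2\}$. By the Chernoff bound,
$$\mathbb E\,q(B)\le \frac1C\sum_x p(x)e^{-mp(x)/8}\le \frac{3N}{Cm}.$$
The distribution $q'=q\mathbf 1_{\mathcal X\setminus B}+q(B)\hat p$ satisfies $q'\le3\hat p/C$ and is within total variation distance $q(B)$ of $q$. Replacing $q'$ by $q$ changes the law of the sample by at most $nq(B)$, and each excess error by at most $2q(B)$. □

## Properties that may save target examples

Both of the following properties are defined for the pair $(H,l)$. Taking the worst $l$ gives properties of $H$ alone.

### Optimism

For a finite sequence $U=(u_1,\dots,u_k)$, let $G(U)=\max_{F\in\mathcal F}|\{i:u_i\in F\}|$. Then
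$$g_k(q)=\tfrac1k\,\mathbb E_{U\sim q^k}\,G(U)$$
is the expected best training accuracy. Clearly $g_k(q)\ge g(q)$. Since $q$ has finite support, $g_k(q)\to g(q)$ as $k\to\infty$.

**Definition 3** (Optimism). The *optimism* at sample size $k$ is $\beta(k)=\sup_q\,(g_k(q)-g(q))$.

Classes of VC-dimension $v$ have $\beta(k)=O(\sqrt{v/k})$. The class of all functions has $\beta(k)=0$, although its empirical risk minimizers need not generalize.

### Pareto growth

A learner who knows the labels can ignore a hypothesis whose mistakes include all those of another. This suggests counting only maximal traces.

**Definition 4** (Pareto exponent). For $d\ge1$, the *Pareto exponent* is at most $d$ if, for every $N\ge2$, the family $\mathcal F$ has at most $N^d$ inclusion-maximal traces on every set of at most $N$ points.

By Sauer's lemma, VC-dimension $v$ implies Pareto exponent at most $v+1$. Theorem 13 will show that a finite Pareto exponent is a much weaker requirement.

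## General classes

Our first learner maintains a reweighting $q_t$ of the source. Suppose that the best hypothesis for $q_t$ is poor on the target. Then either that hypothesis distinguishes $q_t$ from the target, or the best training accuracy does. In both cases $q_t$ can be moved closer to the target.

**Theorem 5.** *For all integers $k,R\ge1$ and all $C\in(0,1)$,*
$$r\big((k-1)R,\,C\big)\le\beta(k)+\sqrt{\frac{2\ln(1/C)}{R}}.$$
*In particular, if $\beta(k)\le\epsilon/2$, then $n_H(\epsilon,C)\le(k-1)\lceil 8\ln(1/C)/\epsilon^2\rceil$.*

*Proof.* Let $\eta=\sqrt{2\ln(1/C)/R}$ and $q_1=p$. In round $t=1,\dots,R$ the learner proceeds as follows.

1. Choose $F_t\in\mathcal F$ with $q_t(F_t)=g(q_t)$.
2. Choose $J$ uniformly in $\{1,\dots,k\}$. Form a sequence $U_t$ from $J-1$ fresh target points and $k-J$ independent draws from $q_t$.
3. Put $\varphi_t(x)=G(U_t,x)-G(U_t)\in\{0,1\}$ and $f_t=\varphi_t-\mathbf 1_{F_t}$.
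4. Let $q_{t+1}(x)$ be proportional to $q_t(x)e^{\eta f_t(x)}$.

The output is $F_t$ for a uniformly random $t$.

Condition on the rounds before $t$. Let $W_j$ be the expectation of $G$ on $j$ draws from $q$ and $k-j$ draws from $q_t$. Given $J=j$, the expectation of $q(\varphi_t)-q_t(\varphi_t)$ is $W_j-W_{j-1}$. Averaging over $j$ gives
$$\mathbb E[q(\varphi_t)-q_t(\varphi_t)]=\frac{W_k-W_0}{k}=g_k(q)-g_k(q_t)\ge g(q)-g(q_t)-\beta(k).$$
Since $q_t(F_t)=g(q_t)$, it follows that
$$\mathbb E[q(f_t)-q_t(f_t)]\ge g(q)-q(F_t)-\beta(k).\tag{1}$$

On the other hand, $|f_t|\le1$, so Hoeffding's lemma yields
$$\begin{aligned}\mathrm{KL}(q\|q_{t+1})-\mathrm{KL}(q\|q_t)&=-\eta\,q(f_t)+\ln q_t(e^{\eta f_t})\\&\le-\eta\,\big(q(f_t)-q_t(f_t)\big)+\eta^2/2.\end{aligned}$$
The divergence starts at $\mathrm{KL}(q\|p)\le\ln(1/C)$ and stays nonnegative. Hence, on every run,
$$\frac1R\sum_{t=1}^R\big(q(f_t)-q_t(f_t)\big)\le\frac{\ln(1/C)}{\eta R}+\frac\eta2=\eta.$$
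Taking expectations and applying (1) completes the proof. □

For the converse, we hide the target as a random part of the source.

**Lemma 6.** *For every distribution $w$, every $n$, and all positive integers $k\le K\le k/C$,*
$$g_k(w)-g_K(w)\le r(n,C)+n/k.$$

*Proof.* Draw $Z=(z_1,\dots,z_K)\sim w^K$ and a uniformly random $k$-subset $I$ of the indices. Let $p$ be the empirical distribution of $Z$, and $q$ that of $(z_i)_{i\in I}$. Then $q\le p/C$ and $\mathbb E\,g(q)=g_k(w)$.

Run the optimal learner for $p$, generating its sample by drawing $n$ indices uniformly from $I$. Condition on $Z$, on these indices and on the learner's coins. This fixes the output $F$. If $s\le n$ distinct indices were drawn, each other index lies in $I$ with probability $(k-s)/(K-s)\le k/K$. The conditional expectation of $q(F)$ is therefore at most $n/k+G(Z)/K$. So the expected excess error is at least $g_k(w)-g_K(w)-n/k$. □

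**Theorem 7.** *Let $D\ge1$ and $a>0$.*

1. *If $\beta(k)\le(D/k)^{1/a}$ for all $k$, then $n_H(\epsilon,C)=O\big(D\epsilon^{-(a+2)}\log(e/C)\big)$ for all $\epsilon$ and $C$.*
2. *If $n_H(\epsilon,C_0)\le D\epsilon^{-a}$ for one $C_0\in(0,1)$ and all $\epsilon$, then $\beta(k)=O\big((D/k)^{1/(a+1)}\big)$. Consequently, $n_H(\epsilon,C)=O\big(D\epsilon^{-(a+3)}\log(e/C)\big)$ for all $\epsilon$ and $C$.*

*The implied constants depend only on $a$ and $C_0$. Thus the target sample complexity is polynomial in $1/\epsilon$ at some weight ratio if and only if it is so at every weight ratio, if and only if the optimism decays polynomially.*

*Proof.* Part 1 is Theorem 5 with $k=\lceil D(2/\epsilon)^a\rceil$.

For part 2 we may assume $k\ge2C_0/(1-C_0)$, because $\beta\le1$. Put $k_0=k$ and $k_{j+1}=\lfloor k_j/C_0\rfloor$. Then $k_j\ge\theta^jk$, where $\theta=(1+1/C_0)/2>1$.

Let $\epsilon_j=(D/k_j)^{1/(a+1)}$. If $\epsilon_j<1$, then $n_H(\epsilon_j,C_0)\le\epsilon_jk_j$, and Lemma 6 gives
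$$g_{k_j}(w)-g_{k_{j+1}}(w)\le2\epsilon_j$$
for every $w$. If $\epsilon_j\ge1$, this inequality is trivial. Summing over $j$,
$$g_k(w)-g(w)\le2(D/k)^{1/(a+1)}\sum_{j\ge0}\theta^{-j/(a+1)}.$$
This bounds $\beta(k)$, and part 1 gives the consequence. □

**Remark 1:** Both directions preserve the coefficient $D$ up to a constant factor. For example, let $H$ be the halfspaces in $\mathbb R^v$, and label a large set in general position at random. With high probability every halfspace errs on at least a quarter of the set, while any $v+1$ of its points can be fitted exactly. So $\beta(v+1)\ge1/4$, which forces $D=\Omega(v)$ at every fixed weight ratio below 1.

**Remark 2:** The learner of Theorem 5 also works with samples in place of $p$. Labeled draws from $q_t$ are obtained from source examples by rejection sampling, with acceptance probability at least $e^{-2\eta R}$. An agnostic proper learner run on such draws can supply $F_t$, and its expected excess error is then added to the bound. The target points can be labeled by a sufficiently accurate predictor trained on the source, such as Nearest Neighbor under a Lipschitz assumption. When these two learners exist, the source sample size is independent of the support, and the VC-dimension of $H$ is paid for in source examples.

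## Classes with polynomial Pareto growth

Theorem 5 reduces a divergence of size $\ln(1/C)$ by additive steps. With a finite Pareto exponent, we can reduce a quantity of comparable size by multiplicative steps. Throughout this section the Pareto exponent is at most $d$, and a *list* is a finite subfamily of $\mathcal F$.

We first need a one-sided version of the covering bounds for VC classes. Representatives of the maximal traces on a single sample may overfit it, so we thin the distribution gradually.

**Lemma 8.** *For every distribution $w$ and integer $K\ge2$, there is a list of size at most $K^d$ such that each $F\in\mathcal F$ has some $F'$ in the list with $w(F\setminus F')\le7\sqrt d\,K^{-1/4}$.*

*Proof.* Call a list *complete* for a distribution if every trace of $\mathcal F$ on its support is contained in the trace of a member of the list. Put $K_j=4^jK$ and $\delta_j=2\sqrt d\,K_j^{-1/4}$. Choose $m$ with $K_m\ge|\mathrm{supp}\,w|$. Let $w_m=w$, and let $\mathcal L_m$ be a complete list for $w$ of size at most $K_m^d$.

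Suppose that $\mathcal L_{j+1}$ is complete for $w_{j+1}$ and has size at most $K_{j+1}^d$. Let $w_j$ be the empirical distribution of $K_j$ draws from $w_{j+1}$, chosen so that
$$w_{j+1}(E\setminus E')\le w_j(E\setminus E')+\delta_j\quad\text{for all }E,E'\in\mathcal L_{j+1}.\tag{2}$$
Such a choice exists. By Hoeffding's inequality each pair fails with probability at most $e^{-8d\sqrt{K_j}}$, and there are at most $(4K_j)^{2d}\le e^{4d\sqrt{K_j}}$ pairs.

The list $\mathcal L_{j+1}$ is also complete for $w_j$, so it realizes every maximal trace on $\mathrm{supp}\,w_j$. Keeping one member for each gives a list $\mathcal L_j\subseteq\mathcal L_{j+1}$ that is complete for $w_j$ and has size at most $K_j^d$.

We claim that $\mathcal L_0$ is as required. Given $F$, choose $F_m\in\mathcal L_m$ with $w(F\setminus F_m)=0$, and then successively $F_j\in\mathcal L_j$ with $w_j(F_{j+1}\setminus F_j)=0$. Both $F_{j+1}$ and $F_0$ lie in $\mathcal L_{j+1}$, so (2) gives
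$$w_{j+1}(F_{j+1}\setminus F_0)\le w_j(F_{j+1}\setminus F_0)+\delta_j\le w_j(F_j\setminus F_0)+\delta_j.$$
Hence $w(F\setminus F_0)\le\sum_j\delta_j\le7\sqrt d\,K^{-1/4}$. □

**Lemma 9.** *For every finite $Y\subseteq\mathcal X$, list $\mathcal L$ and integer $K\ge2$, there is a random map $\pi:\mathcal L\to\mathcal F$ that always takes at most $K^d$ values and satisfies*
$$\mathbb E\,\big|\{F\in\mathcal L:x\in F\setminus\pi(F)\}\big|\le7\sqrt d\,K^{-1/4}\,|\mathcal L|\quad\text{for every }x\in Y.$$

*Proof.* Consider the zero-sum game in which one player picks a map with at most $K^d$ values, the other picks $x\in Y$, and the payoff is the displayed cardinality. The game is finite, since only traces on $Y$ matter. Against any distribution $w$ of $x$, Lemma 8 provides a map whose expected payoff meets the bound. The minimax theorem gives the claim. □

**Theorem 10.** *If the Pareto exponent is at most $d$, then*
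$$n_H(\epsilon,C)=O\Big(\frac{\Lambda\log(\Lambda/\epsilon)}{\epsilon^2}\Big),\qquad\text{where }\ \Lambda=d\,\ln\ln\frac{21d}{C\epsilon}.$$

*Proof.* Let $n$ be the target sample size, and put
$$K_0=\Big\lceil\Big(\frac{21\sqrt d}{C\epsilon}\Big)^4\Big\rceil,\qquad R=\lceil16d\ln\ln K_0\rceil,\qquad M=\frac{21nR\sqrt d}{\epsilon}.$$
Note that $16d\le R=O(\Lambda)$. Apply Lemma 8 to $p$ and $K_0$. Since $q\le p/C$, the resulting list $\mathcal L_0$ contains a set $F^*$ with $q(F^*)\ge g(q)-\epsilon/3$.

*A tree of lists.* Before seeing its sample, the learner builds a random tree with root $\mathcal L_0$. A node whose list has size at most $M^{16d}$ is a leaf. At any other node, with list $\mathcal L$ of size $L$, it draws a fresh map $\pi$ from Lemma 9 with $Y=\mathrm{supp}\,p$ and $K=\lceil L^{1/(2d)}\rceil$. The node gets an *image child* $\pi(\mathcal L)$ and, for each $x\in Y$, an *$x$-child*
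$$\{F\in\mathcal L:x\in F\setminus\pi(F)\}.$$
Children of size greater than $L^{1-1/(16d)}$ are deleted.

The image child is never deleted, because $K^d\le2^d\sqrt L\le L^{9/16}$. A given $x$-child has expected size at most $7\sqrt d\,L^{1-1/(8d)}$. By Markov's inequality, it is deleted with probability at most
$$7\sqrt d\,L^{-1/(16d)}\le\frac{7\sqrt d}{M}=\frac{\epsilon}{3nR}.\tag{3}$$
The logarithm of the list size starts at no more than $d\ln K_0$ and shrinks by a factor $1-1/(16d)$ per level. At depth $R$ it is at most $d$, so the tree has depth at most $R$.

*The output.* Let $x_1,\dots,x_n$ be the target sample, with empirical distribution $\hat q$. A *name* consists of a word in $\{0,\dots,n\}^R$ and a positive integer at most $M^{16d}$. The word describes a path from the root: the letter $0$ selects the image child, and the letter $i\ge1$ selects the $x_i$-child. Letters after a leaf is reached are ignored. The integer then selects a member of the leaf. A name that selects nothing denotes a fixed default member of $\mathcal F$.

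There are $Q\le(n+1)^RM^{16d}$ names. The learner outputs a named set $\hat F$ that maximizes $\hat q$.

*Some named set is good.* Start at the root with $F=F^*$, and move down as follows. If some $x_i$ lies in $F\setminus\pi(F)$, go to the $x_i$-child for the first such $i$ and keep $F$. Otherwise, go to the image child and replace $F$ by $\pi(F)$.

In either case $F$ belongs to the new list, and $\hat q(F)$ does not decrease. Given the sample and the maps at earlier nodes, the current map is fresh. So by (3), the walk meets a deleted child with probability at most $\epsilon/3$ in total. Therefore
$$\mathbb E\,\hat q(\hat F)\ge q(F^*)-\epsilon/3\ge g(q)-2\epsilon/3.$$

*Named sets do not overfit.* Fix the tree and a name. The set $F$ it denotes depends only on the at most $R$ sample points mentioned in the word. Thus $\hat q(F)-q(F)\le R/n+\xi$, where $\xi$ is the sum of $(\mathbf 1_F(x_i)-q(F))/n$ over the unmentioned indices.

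Hoeffding's lemma gives $\mathbb E\,e^{\lambda\xi}\le e^{\lambda^2/(8n)}$ for all $\lambda$. So the maximum of $\xi$ over all names has expectation at most $\sqrt{\ln Q/(2n)}$. Altogether,
$$\mathbb E[g(q)-q(\hat F)]\le\frac{2\epsilon}3+\frac Rn+\sqrt{\frac{\ln Q}{2n}}.$$
As $\ln Q=O(R\log(nR/\epsilon))$, the right side is at most $\epsilon$ for some $n=O(R\log(R/\epsilon)/\epsilon^2)$. □

## Quality cannot be ignored

We now show that the dependence on $C$ cannot be removed from the preceding theorems. The hypotheses will be the cliques of a graph without induced four-cycles. The following fact, due to Farber (1989), controls their Pareto exponent.

**Lemma 11.** *A graph on $N$ vertices with no induced four-cycle has at most $1+\binom N2$ maximal cliques.*

*Proof.* Fix a vertex $v$. The maximal cliques $Q$ for which $Q\setminus\{v\}$ is maximal after deleting $v$ inject into the maximal cliques of the smaller graph. For any other maximal clique $Q$, we have $v\in Q$, and some non-neighbor $u\ne v$ of $v$ is adjacent to all of $Q\setminus\{v\}$. The common neighbors of $u$ and $v$ form a clique, which must then equal $Q\setminus\{v\}$. So there are at most $N-1$ such $Q$, and induction finishes the proof. □

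Next we need such a graph with a random clique in which no vertex can be predicted from the others. Logarithms in this section are to base 2.

**Lemma 12.** *For every $T\ge2$ there is a graph without induced four-cycles, whose vertex set $V$ is partitioned into independent sets $V_1,\dots,V_T$, such that:*

1. $\log\log\log|V|\le T+\log\log(4T)$;
2. *there is a random clique $(v_1,\dots,v_T)\in V_1\times\dots\times V_T$ for which, given any $i$ and the values of $(v_j)_{j\ne i}$, each value of $v_i$ has probability at most $4^{-T}$.*

*Proof.* The vertices will be elements of a finite Lie algebra, adjacent when they commute. Its bracket joins trees by an edge, in the spirit of the grafting product of Chapoton and Livernet (2001). Put $M=2^{T-1}$ and fix a prime $P$ with $4^T<P<2\cdot4^T$.

*The algebra.* Consider finite unrooted trees whose nodes $u$ have colors $\kappa(u)\in\{1,\dots,T\}$, up to color-preserving isomorphism. On the $\mathbb F_P$-vector space with these trees as a basis, define
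$$[\sigma,\tau]=\sum_{u\in\sigma,\ v\in\tau}\big(\kappa(v)-\kappa(u)\big)\,(\sigma\cup\tau+uv),$$
where $\sigma\cup\tau+uv$ is the disjoint union with the edge $uv$ added.

This bracket is antisymmetric. To check the Jacobi identity, note that each term of a double bracket has one middle tree, joined to each of the other two. A term with middle tree $\sigma$ occurs once in $[[\sigma,\tau],\omega]$, once with the opposite sign in $[[\omega,\sigma],\tau]$, and not in $[[\tau,\omega],\sigma]$. The other terms cancel in the same way.

Call a tree *sparse* if each connected subtree that uses $m$ colors has at most $2^{m-1}$ nodes. The trees that are not sparse span an ideal. Let $\mathfrak n$ be the quotient, with the sparse trees as its basis. Sparse trees have at most $M$ nodes, and there are at most $4^{s-1}$ uncolored trees on $s$ nodes, so $\dim\mathfrak n\le(4T)^M$.

Let $m_i(\sigma)$ be the number of nodes of color $i$ in $\sigma$. The maps $\sigma\mapsto m_i(\sigma)\sigma$ are commuting derivations. So we may extend $\mathfrak n$ to a Lie algebra $\mathfrak g$ by adding commuting elements $e_1,\dots,e_T$ with $[e_i,\sigma]=m_i(\sigma)\sigma$. Since $m_i(\sigma)\le M<P$, an element commutes with $e_i$ exactly when all its trees avoid color $i$.

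The key property is the following.

**(∗)** *Let $a$ be a nonzero combination of sparse trees that contain color $i$ and avoid color $j$. Let $b$ be a nonzero combination of sparse trees that contain $j$ and avoid $i$. Then $[a,b]\ne0$.*

To prove it, take trees $\sigma$ and $\tau$ with nonzero coefficients $a_\sigma$ and $b_\tau$. Join an $i$-colored node of $\sigma$ to a $j$-colored node of $\tau$, obtaining $\omega$. A subtree of $\omega$ that contains the new edge and uses $m$ colors consists of two sparse parts with at most $m-1$ colors each. It has at most $2\cdot2^{m-2}$ nodes, so $\omega$ is sparse.

The new edge is the only edge of $\omega$ with end colors $i$ and $j$, and no tree of $a$ or $b$ has such an edge. Hence $\omega$ can arise in $[a,b]$ only from the pair $(\sigma,\tau)$, joined at colors $i$ and $j$. Its coefficient is $a_\sigma b_\tau(j-i)$ times an integer between $1$ and $M^2<P$. This is nonzero in $\mathbb F_P$, which proves (∗).

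*The graph.* For $z\in\mathfrak n$, the derivation $\mathrm{ad}\,z=[z,\cdot]$ maps $\mathfrak g$ into $\mathfrak n$ and increases numbers of nodes, so $(\mathrm{ad}\,z)^{M+1}=0$. As $P>2M$, the Leibniz rule shows that
$$\exp(\mathrm{ad}\,z)=\sum_{s=0}^M(\mathrm{ad}\,z)^s/s!$$
is an automorphism of $\mathfrak g$, with inverse $\exp(-\mathrm{ad}\,z)$. Let $\Gamma$ be the finite group generated by these automorphisms, and let $V_i=\Gamma e_i\subseteq e_i+\mathfrak n$. Two distinct elements of $V=\bigcup_iV_i$ are adjacent if they commute.

We have $|V|\le TP^{\dim\mathfrak n}$. So $\log|V|\le(4T)^{M+1}$, which gives property 1.

We claim that if $x\in V_i$ and $y\in V_j$ commute, then $(x,y)=(\gamma e_i,\gamma e_j)$ for some $\gamma\in\Gamma$. We may assume $x=e_i$. Let $\rho$ be the linear map that sends the trees containing color $i$ to zero and fixes all other basis elements. It is a homomorphism of $\mathfrak g$, so $\rho\exp(\mathrm{ad}\,z)=\exp(\mathrm{ad}\,\rho z)\rho$. Write $y=\exp(\mathrm{ad}\,z_1)\cdots\exp(\mathrm{ad}\,z_s)e_j$. Since $y$ commutes with $e_i$,
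$$y=\rho y=\exp(\mathrm{ad}\,\rho z_1)\cdots\exp(\mathrm{ad}\,\rho z_s)\,e_j.$$
Each factor on the right fixes $e_i$, which proves the claim. The case $i=j$ shows that $V_i$ is independent.

Suppose that $x,y,x',y'$ is an induced four-cycle. By the claim, we may assume $x=e_i$ and $y=e_j$ with $i\ne j$. Since $x'$ commutes with $e_j$ but not with $e_i$, the element $a=[x,x']$ is a nonzero combination of trees that contain $i$ and avoid $j$. Likewise, $b=[y,y']$ is a nonzero combination of trees that contain $j$ and avoid $i$. But each of $x,x'$ commutes with each of $y,y'$, so the Jacobi identity gives $[a,b]=0$. This contradicts (∗).

*The random clique.* Choose $\gamma\in\Gamma$ uniformly and set $v_i=\gamma e_i$. Let $\bullet_i$ be the one-node tree of color $i$. The automorphisms $\exp(\mathrm{ad}\,t{\bullet_i})$, for $t\in\mathbb F_P$, form a subgroup. They fix $e_j$ for $j\ne i$ and send $e_i$ to $e_i-t{\bullet_i}$. On each left coset of this subgroup, the vertices $(v_j)_{j\ne i}$ are constant while $v_i$ takes $P$ different values. This gives property 2. □

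**Theorem 13.** *For every even $d\ge2$ there is a class $H$ on a countable domain, with Pareto exponent at most $d$ for every labeling function, such that for $l\equiv1$ and every fixed $\epsilon\in(0,1)$,*
$$n_H(\epsilon,C)\ge\big(1-\epsilon-o(1)\big)\,\frac d2\,\log\log\log\frac1C\qquad\text{as }C\to0.$$

*Proof.* Take the disjoint union of the graphs of Lemma 12 over all $T$. Let $\mathcal X$ consist of $s=d/2$ copies of its vertex set. Let $H$ contain the indicators of the sets that meet each copy in a clique, possibly empty.

Fix any labeling and a set $Y$ of at most $N$ points. A maximal trace on $Y$ consists of all the $0$-labeled points, together with a maximal clique of the $1$-labeled points of $Y$ in each copy. By Lemma 11 there are at most $N^{2s}=N^d$ such traces.

Now let $l\equiv1$. Choose $T$ as large as possible subject to $T+\log\log(4T)\le\log\log\log(1/C)$, and let $V$ be the vertex set of the corresponding graph. Then $|V|\le1/C$. Let $p$ be uniform on the $s$ copies of $V$. Draw the random clique of Lemma 12 independently in each copy, and let $q$ be uniform on the resulting $sT$ points. Then $q\le p/C$ and $g(q)=1$.

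Generate the target sample by drawing $n$ of the $sT$ positions uniformly with replacement, independently of the cliques. Condition on these positions and on the learner's coins. The output contains at most one vertex from each copy of each $V_i$. By property 2, it contains the vertex at any given unsampled position with probability at most $4^{-T}$. Hence
$$r(n,C)\ge1-\frac n{sT}-4^{-T}.$$
Thus $n_H(\epsilon,C)\ge sT(1-\epsilon-4^{-T})$, and $T=(1-o(1))\log\log\log(1/C)$. □

A learner that used only the labeling function and the target sample would have a guarantee independent of $C$. So for this class, no finite sample size gives such a learner a nontrivial guarantee. Yet by Theorem 10, $\tilde O(d\log\log(1/C)/\epsilon^2)$ target examples suffice once the source marginal is available.

## Conclusion and Open Questions

Unlimited source data give a proper learner two things: the labels, and a distribution that dominates the target. We showed that, given both, a class needs polynomially many target examples exactly when its optimism decays polynomially. We also showed that unlimited quantity does not make the quality of the source irrelevant, although the price of poor quality grows very slowly.

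Three questions remain.

1. For classes with finite Pareto exponent, the worst-case growth lies between $\log\log\log(1/C)$ and $\log\log(1/C)$, up to a lower-order factor. What is the true rate? A version of Lemma 12 with doubly exponentially many vertices would essentially close the gap.
2. Does a doubly logarithmic bound hold for every class with polynomially decaying optimism?
3. Theorem 5 shows that $\beta(k)\to0$ implies finite target sample complexity, but our converse assumes polynomial rates and loses in the exponent of $1/\epsilon$. Is $\beta(k)\to0$ necessary without any assumption on the rate?

## References

Ben-David, S., and Ben-David, S. 2011. Learning a classifier when the labeling is known. In *ALT*.

Ben-David, S.; Hrubeš, P.; Moran, S.; Shpilka, A.; and Yehudayoff, A. 2017. A learning problem that is independent of the set theory ZFC axioms. arXiv:1711.05195.

Ben-David, S.; Shalev-Shwartz, S.; and Urner, R. 2012. Domain adaptation–can quantity compensate for quality? In *ISAIM*.

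Ben-David, S., and Urner, R. 2012. On the hardness of domain adaptation and the utility of unlabeled target samples. In *ALT*.

Boix-Adserà, E. 2024. Towards a theory of model distillation. arXiv:2403.09053.

Brukhim, N.; Carmon, D.; Dinur, I.; Moran, S.; and Yehudayoff, A. 2022. A characterization of multiclass learnability. In *FOCS*.

Chapoton, F., and Livernet, M. 2001. Pre-Lie algebras and the rooted trees operad. *International Mathematics Research Notices*.

Farber, M. 1989. On diameters and radii of bridged graphs. *Discrete Mathematics* 73.

Hardt, M., and Rothblum, G. 2010. A multiplicative weights mechanism for privacy-preserving data analysis. In *FOCS*.

Januszkiewicz, T., and Świątkowski, J. 2003. Hyperbolic Coxeter groups of large dimension. *Commentarii Mathematici Helvetici* 78:555–583.

Kothari, P., and Livni, R. 2018. Agnostic learning by refuting. In *ITCS*. arXiv:1709.03871.

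Littlestone, N., and Warmuth, M. 1986. Relating data compression and learnability. Manuscript.

Mak, W.-K.; Morton, D.; and Wood, R. 1999. Monte Carlo bounding techniques for determining solution quality in stochastic programs. *Operations Research Letters* 24.

Reingold, O.; Trevisan, L.; Tulsiani, M.; and Vadhan, S. 2008. Dense subsets of pseudorandom sets. In *FOCS*.

Vadhan, S. 2017. On learning vs. refutation. In *COLT*.
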